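# Gradual Release of Sensitive Data in Every Norm: No Loss Exactly for Sums of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Koufogiannis, Han and Pappas showed that data in $\mathbb R^n$, protected with respect to the $\ell_1$-norm, can be released at increasing privacy levels so that every response is as accurate as an optimal one-time release. The result was later extended to the $\ell_2$-norm. We settle the question for every norm, with error measured in the same norm. Lossless gradual release is possible at all levels **if and only if the norm is an $\ell_1$-sum of Euclidean norms**, and the lossless noise process is then unique. Every other norm forces a strict loss between sufficiently close levels, for all mechanisms, additive or not.

For polyhedral norms and $\ell_p$-norms outside this class, there is a loss between any two levels. One example is a three-bin histogram with a public total, under $\ell_1$ adjacency and mean-squared error. The loss is nevertheless bounded: every norm admits a gradual release whose expected error is within a factor $4/\ln 5<2.49$ of optimal at all levels. Independent releases at geometrically growing levels give the factor $4$, or $e$ after randomization.

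## 1 Introduction

The privacy level of a data release is often renegotiated. An analyst gains trust, or a buyer pays for a better answer. The earlier response cannot be withdrawn, so the new guarantee has to cover both responses. If they are generated independently, part of the new budget has already been spent, and accuracy suffers.

Koufogiannis, Han and Pappas [1] removed this cost for identity queries under the $\ell_1$-norm by correlating successive Laplace samples. They conjectured that the cost can be removed in general. Koufogiannis and Pappas [2] handled the $\ell_2$-norm and suggested that their technique might extend to the $K$-norm mechanism [4]. General norms matter here because each workload of linear queries induces its own norm on the space of answers.

For which norms does the theorem of [1] hold? When it fails, how much accuracy can be kept? We answer the first question completely, and give a bound for the second that is independent of the norm and the dimension.

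### 1.1 Our Results

Let $N$ be a norm on $\mathbb R^n$. As in [1], *$\epsilon$-private* means Lipschitz private, here with respect to $N$ (Section 2.1). Fix any $q>0$ and the loss $L=N^q$. The error of a mechanism is
$$\operatorname{err}(Q)=\sup_{u\in\mathbb R^n}\mathbb E\,L(Qu-u),$$
and $\operatorname{opt}(\epsilon)$ is the least error of an $\epsilon$-private mechanism.

A *gradual release* at levels $0<\epsilon_1<\dots<\epsilon_m$ is a mechanism $(Q_1,\dots,Q_m)$ whose prefix $(Q_1,\dots,Q_j)$ is $\epsilon_j$-private for each $j$. It is *lossless* if $\operatorname{err}(Q_j)=\operatorname{opt}(\epsilon_j)$ for each $j$. A pair $\epsilon_1<\epsilon_2$ is *lossy* if there is $\delta>0$ such that every gradual release at these levels has
$$\operatorname{err}(Q_j)\ge(1+\delta)\operatorname{opt}(\epsilon_j)\quad\text{for some }j\in\{1,2\}.$$

Write $|\cdot|$ for the Euclidean norm. We call $N$ *block-Euclidean* if, after a linear change of coordinates,
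$$N(x)=|x_1|+\dots+|x_k|,\qquad x_b\in\mathbb R^{n_b},\quad n_1+\dots+n_k=n.$$

**Theorem 1 (A. Composite Mechanisms).** *Let $N$ be any norm on $\mathbb R^n$.*

1. *If $N$ is block-Euclidean, a lossless gradual release exists for every finite sequence of levels.*
2. *Otherwise, there is $\rho>1$ such that every pair with $\epsilon_1<\epsilon_2<\rho\epsilon_1$ is lossy.*

**Theorem 1 (B. Stochastic Processes).** *Consider processes $\{V_\epsilon\}_{\epsilon>0}$ such that, for every $\epsilon$,*

- ***Privacy:** releasing $\{u+V_s\}_{s\le\epsilon}$ is $\epsilon$-private;*
- ***Accuracy:** $\mathbb E\,L(V_\epsilon)=\operatorname{opt}(\epsilon)$.*

*Such a process exists if and only if $N$ is block-Euclidean. Its finite-dimensional distributions are then unique. They are those of a piecewise constant Markov process whose number of jumps in $[\epsilon_1,\epsilon_2]$ is Poisson with mean $(n+k)\ln(\epsilon_2/\epsilon_1)$.*

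In block coordinates, the same noise uniquely minimizes the Euclidean mean-squared error (Section 2.2). The case $k=n$ therefore contains the main theorem of [1], and $k=1$ contains that of [2]. Existence follows by running their processes independently on the blocks. What is new is that no other norm and no other process works. We make no regularity assumption on $N$.

For the usual families of norms, the restriction to close levels can be dropped.

**Theorem 2 (A Single Relaxation).** *Suppose that $N$ is polyhedral, or is an $\ell_p$-norm, or embeds in $L_1$ and is differentiable away from the origin. If $N$ is not block-Euclidean, then every pair $\epsilon_1<\epsilon_2$ is lossy.*

Thus, for $n\ge2$, the $\ell_p$-norm permits even one lossless relaxation only when $p\in\{1,2\}$ or $(n,p)=(2,\infty)$. Our last result limits the loss.

**Theorem 3 (Arbitrary Norms).** *Let $q=1$, so that $\operatorname{opt}(\epsilon)=n/\epsilon$. For every norm $N$ there is a process such that, for all $\epsilon>0$, releasing $\{u+V_s\}_{s\le\epsilon}$ is $\epsilon$-private and*
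$$\mathbb E\,N(V_\epsilon)\le\frac{4}{\ln5}\operatorname{opt}(\epsilon).$$

To prove Theorem 1, we show that a lossless release forces an identity $e^{-cN}=e^{-N}*\mu$, where $c=\epsilon_1/\epsilon_2$ and $\mu$ is a positive measure. We then compare the singularities of the two sides. A second-order comparison shows that a differentiable norm must be Euclidean. A first-order comparison, as $c\to1$, shows that a non-differentiable norm must split as an $\ell_1$-sum.

### 1.2 Previous Work

The closest results are those of [1] and [2]. Optimality of the corresponding one-time mechanisms among additive ones, including sums of Euclidean norms, is proved in [3]. Lossless release at several levels is also known for the geometric mechanism [7] and randomized response [10]. It underlies the noise reduction methods of [8, 9].

Andersson, Retschmeier, Nelson and Pagh [5] obtain lossless releases in arbitrary order for coordinatewise independent noise whose laws are ordered by convolution. Wang et al. [6] test such an ordering by a ratio of characteristic functions, and show that it can fail for discrete Gaussian and staircase noise. These works concern a prescribed family of noise distributions. We show that the convolution condition is forced on every optimal mechanism, and we determine the norms that satisfy it.

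The general-purpose baseline is to make independent releases with geometrically growing budgets [8, 5]. With growth ratio $r$, it loses a factor $r^2/(r-1)\ge4$ in our setting. A random offset, as in online bidding [12], lowers this to $r/\ln r\ge e$. Theorem 3 combines that offset with correlated pairs of releases.

In probabilistic terms, we prove that the density proportional to $e^{-N}$ is *self-decomposable* exactly when $N$ is block-Euclidean. The Euclidean example is known; see [11]. We are not aware of an earlier converse. We use the classical link between positive definite functions and subspaces of $L_1$ [14, 16]. Lemma 5 is a Hunt–Stein averaging argument; see [13] for a related reduction in differential privacy.

## 2 Background Information

### 2.1 Lipschitz Privacy

A mechanism $Q$ on $\mathbb R^n$ is *$\epsilon$-private* [17, 3] if
$$\mathbb P(Qu\in B)\le e^{\epsilon N(u-u')}\,\mathbb P(Qu'\in B)\tag{1}$$
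for all $u,u'$ and measurable $B$. This property survives post-processing, and levels add under independent composition. A mechanism is *additive* if its responses are $u+V_j$, with noise independent of $u$. We call a noise $V$ $\epsilon$-private if $u\mapsto u+V$ is.

Condition (1) implies $\alpha\epsilon$-differential privacy for the adjacency relation $N(u-u')\le\alpha$. Conversely, by group privacy, $\alpha\epsilon$-differential privacy implies (1) with $N(u-u')+\alpha$ in place of $N(u-u')$. We call this weaker inequality *$\epsilon$-privacy with slack $\alpha$*.

### 2.2 Optimality of the $K$-Norm Mechanism

Throughout, $f=e^{-N}$, the random vector $X$ has density proportional to $f$, and $\phi$ is its characteristic function, which is real and even. The $K$-norm mechanism [4] adds the $\epsilon$-private noise $X/\epsilon$.

Call a continuous loss $L\ge0$ that tends to infinity at infinity *matched* to $N$ if, for every $\epsilon$, the law of $X/\epsilon$ is the unique minimizer of $\mathbb E\,L(V)$ among $\epsilon$-private noises, with finite value. Our proofs of Theorems 1 and 2 apply to every matched loss.

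**Proposition 4.** *Every $\epsilon$-private noise has a positive density $p$ such that $\ln p$ is $\epsilon$-Lipschitz for $N$. The loss $N^q$ is matched to $N$ for every $q>0$.*

*Proof.* Convolve the noise with a Gaussian of variance $s$. The resulting densities satisfy $p_s(x+h)\le e^{\epsilon N(h)}p_s(x)$ for all $x,h$. Hence $p_s(x)\int e^{-\epsilon N}\le1$, so they are uniformly bounded and equicontinuous. A locally uniform subsequential limit as $s\to0$ is the required density.

Write $V=r\omega$ with $N(\omega)=1$. Given $\omega$, the density of $r$ is proportional to $r^{n-1}e^{-\epsilon r}h_\omega(r)$, where $h_\omega(r)=e^{\epsilon r}p(r\omega)$ is nondecreasing. By Chebyshev's association inequality, the conditional mean of $r^q$ is at least its mean under the Gamma law of shape $n$ and rate $\epsilon$. Equality requires $h_\omega\equiv p(0)$. Thus the only minimizer is $p=p(0)e^{-\epsilon N}$. ∎

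For $N(x)=\sum_b|x_b|$, the loss $|x|^2=\sum_b|x_b|^2$ is matched as well. Indeed, conditioned on any positive-probability event about the other blocks, a block of an $\epsilon$-private noise is $\epsilon$-private for the Euclidean norm. By Proposition 4, a minimizer must have independent blocks with densities proportional to $e^{-\epsilon|x_b|}$.

**Lemma 5.** *Let $L$ be matched. Let $Q^{(i)}$, $i\ge1$, be gradual releases at fixed levels $\epsilon_1,\dots,\epsilon_m$, with slacks $\alpha_i\to0$. Suppose that $\limsup_i\operatorname{err}(Q^{(i)}_j)\le a_j<\infty$. Then some additive gradual release at these levels, without slack, has errors at most $a_j$.*

*Proof.* Let $U_i$ be uniform on $[-i,i]^n$, and let $P_i$ be the law of $(Q^{(i)}_jU_i-U_i)_{j\le m}$. The error bounds give tightness. Let $P$ be a subsequential weak limit. By lower semicontinuity, $\int L(v_j)\,dP\le a_j$.

Let $g\ge0$ be a bounded continuous function of $(v_1,\dots,v_j)$, and let $h\in\mathbb R^n$. Comparing the inputs $U_i$ and $U_i-h$ gives
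$$\int g(v_1+h,\dots,v_j+h)\,dP_i\le e^{\epsilon_j(N(h)+\alpha_i)}\Big(\int g\,dP_i+o(1)\Big),$$
because the total variation distance between $U_i$ and $U_i-h$ tends to zero. In the limit, this is $\epsilon_j$-privacy of the $j$th prefix of the additive mechanism with noise law $P$. ∎

Taking $m=1$ shows that $\operatorname{opt}(\epsilon)=\mathbb E\,L(X/\epsilon)$.

### 2.3 Norms that Embed in $L_1$

Let $\mathbb S$ be the Euclidean unit sphere. The norm $N$ *embeds in $L_1$* if
$$N(x)=\int_{\mathbb S}|\theta\cdot x|\,\sigma(d\theta)\tag{2}$$
for a finite, even, positive measure $\sigma$. We use three classical facts.

- **(F1)** $N$ embeds in $L_1$ if and only if $e^{-N}$ is a characteristic function. This is the spectral representation of symmetric $1$-stable laws [14, Ch. 2].
- **(F2)** A finite even signed measure $\tau$ on $\mathbb S$ is determined by the function $x\mapsto\int|\theta\cdot x|\,\tau(d\theta)$ [15, §3.5].
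- **(F3)** All norms on $\mathbb R^2$, and all $\ell_p$-norms with $1\le p\le2$, embed in $L_1$ [16, Ch. 6].

From (2) we get
$$N(y+x)+N(y-x)-2N(y)=2\int\big(|\theta\cdot x|-|\theta\cdot y|\big)_+\,\sigma(d\theta),\tag{3}$$
and therefore
$$w_y(v):=\lim_{t\downarrow0}\frac{N(y+tv)+N(y-tv)-2N(y)}{2t}=\int_{\theta\perp y}|\theta\cdot v|\,\sigma(d\theta).\tag{4}$$
In particular, $w_y(v)\le w_0(v)=N(v)$.

For a subspace $F$, write $\sigma(F)=\sigma(F\cap\mathbb S)$. By (4) and convexity, $N$ is differentiable away from the origin exactly when $\sigma$ vanishes on every proper subspace. Call $F$ *minimal* if $\sigma(F)>0$ and $\sigma$ vanishes on every proper subspace of $F$. A subspace of least dimension among those of positive measure is minimal.

## 3 Gradual Release in a Normed Space

We first turn the privacy problem into a convolution equation. Sections 3.2 and 3.3 find the norms for which it can be solved, and Section 3.4 completes the proof of Theorem 1. Theorems 2 and 3 are proved in Sections 3.5 and 3.6.

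### 3.1 A Convolution Equation

Let $D(N)$ be the set of $c\in(0,1)$ such that $X\overset d=cX+W$ for some $W$ independent of $X$. Dividing by $c$ and comparing densities, we see that $c\in D(N)$ if and only if
$$e^{-cN}=f*\mu\tag{5}$$
for a finite positive measure $\mu$. The correspondence is $\mu=c^{-n}\operatorname{Law}(W/c)$. Both sides of (5) are continuous, so it holds at every point.

**Proposition 6.** *In a lossless additive gradual release, $(V_i-V_j)_{i<j}$ is independent of $V_j$ for every $j$. Consequently, a pair with $\epsilon_1/\epsilon_2\notin D(N)$ is lossy.*

*Proof.* Let $B$ be an event determined by the differences $(V_i-V_j)_{i<j}$, with $0<\mathbb P(B)<1$. These differences can be read from the first $j$ responses and do not depend on $u$. Privacy of the prefix thus implies that the laws of $V_j$ given $B$ and given $B^c$ are both $\epsilon_j$-private.

Each of these laws has expected loss at least $\operatorname{opt}(\epsilon_j)$, and their mixture attains that value. Both are therefore optimal, so both equal the law of $X/\epsilon_j$. This proves independence.

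If a pair is not lossy, Lemma 5 provides a lossless additive release. With $c=\epsilon_1/\epsilon_2$, the identity $\epsilon_1V_1=c\,\epsilon_2V_2+\epsilon_1(V_1-V_2)$ shows that $c\in D(N)$. ∎

For $c\in D(N)$ we have $\phi(\xi)=\phi(c\xi)\,\mathbb Ee^{i\xi\cdot W}$, and hence
$$\phi(\xi)=0\ \Longrightarrow\ \phi(\xi/c)=0.\tag{6}$$

**Lemma 7.** *If $\phi$ has no zeros, then $N$ embeds in $L_1$. If $\sup D(N)=1$, then $D(N)=(0,1)$ and $\phi$ has no zeros.*

*Proof.* If $\phi$ has no zeros, it is positive. A continuous integrable function with value $1$ at the origin and nonnegative Fourier transform is a characteristic function. So (F1) applies to $f$.

The set $D(N)$ is closed under products. It is also closed in $(0,1)$, since the corresponding remainders $W$ form a tight family. If its supremum is $1$, the powers of its elements are dense, so $D(N)=(0,1)$. By (6), a zero at $\xi$ would then give $\phi(t\xi)=0$ for all $t\ge1$. This is impossible, because $X$ has exponential tails and so $t\mapsto\phi(t\xi)$ is real analytic. ∎

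The next lemma is the first-order comparison. It lets us restrict a convolution equation to a subspace.

**Lemma 8.** *Let $N$ satisfy (2), let $F$ be minimal, and put $E=F^\perp$. Suppose that $\psi(N)=f*\mu$, where $\psi\in C^1[0,\infty)$ and $\mu$ is a finite positive measure. Then*
$$\int_Ef(x-y)\,\mu(dy)=-\psi'(N(x))\qquad\text{for all }x\in E.\tag{7}$$
*In particular, if $\mu$ solves (5), then $c^{-1}\mu|_E$ solves (5) for the norm $N|_E$, and $\mu(\{0\})\ge c^n$.*

*Proof.* For a function $g$, put
$$Kg(x;v)=\lim_{t\downarrow0}\frac{2g(x)-g(x+tv)-g(x-tv)}{2t}.$$
By (4), $K[\psi(N)](x;v)=-\psi'(N(x))\,w_x(v)$. Since $f$ is Lipschitz, dominated convergence gives
$$-\psi'(N(x))\,w_x(v)=\int f(x-y)\,w_{x-y}(v)\,\mu(dy).$$
Fix $x$ and vary $v$. By (4) and (F2), the following measures on $\mathbb S$ agree:
$$-\psi'(N(x))\,\mathbf 1_{\theta\perp x}\,\sigma(d\theta)=\Big(\int f(x-y)\,\mathbf 1_{\theta\perp(x-y)}\,\mu(dy)\Big)\sigma(d\theta).$$
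Take $x\in E$ and evaluate both sides on $F$. By minimality, $\sigma(F\cap(x-y)^\perp)$ equals $\sigma(F)$ for $y\in E$ and is zero otherwise. Dividing by $\sigma(F)$ gives (7).

For $\psi(s)=e^{-cs}$, equation (7) says that $c^{-1}\mu|_E$ solves (5) on $E$. The norm $N|_E$ also embeds in $L_1$, and $\dim E<n$. Induction from dimension zero, where the solution is the unit mass, gives $\mu(\{0\})\ge c\cdot c^{\dim E}\ge c^n$. ∎

### 3.2 Differentiable Case

**Proposition 9.** *Suppose that $N$ embeds in $L_1$ and is differentiable away from the origin. If $D(N)\ne\emptyset$, then $N^2$ is a quadratic form.*

*Proof.* Let $\mu$ solve (5). The whole space is minimal, so (7) gives $\mu(\{0\})=c$. Evaluating (5) at the origin shows that $\pi=f\mu$ is a probability measure, and (5) becomes
$$e^{-cN(x)}=ce^{-N(x)}+\int_{y\ne0}e^{-(N(y-x)-N(y))}\,\pi(dy).\tag{8}$$
Define
$$A(x)=\int_{y\ne0}\big[N(y+x)+N(y-x)-2N(y)\big]\,\pi(dy).$$
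Add the instances of (8) at $tx$ and $-tx$, and expand each exponential to second order in its exponent. The remainders are uniformly $O(t^3)$, because $|N(y\pm tx)-N(y)|\le tN(x)$. Bounded convergence in the quadratic terms gives
$$a(x):=\lim_{t\downarrow0}\frac{A(tx)}{t^2}=c(1-c)N(x)^2+\int_{y\ne0}(\nabla N(y)\cdot x)^2\,\pi(dy).\tag{9}$$
The last integral is a quadratic form. It remains to show that $a$ is one too. Since $N$ need not be twice differentiable, we average over scales.

For $\eta\in(0,1)$, let
$$a_\eta(x)=\eta\int_0^\infty t^{\eta-3}A(tx)\,dt.$$
On $(0,1)$, the probability density $\eta t^{\eta-1}$ concentrates at zero as $\eta\to0$, and $A(tx)/t^2$ is bounded. The range $t\ge1$ contributes at most $2N(x)\eta/(1-\eta)$, since $0\le A(tx)\le2tN(x)$. Hence $a_\eta(x)\to a(x)$.

For $r\ge0$ and $b>0$,
$$\int_0^\infty t^{\eta-3}(tr-b)_+\,dt=\frac{r^{2-\eta}\,b^{\eta-1}}{(1-\eta)(2-\eta)}.$$
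For each $y\ne0$ we have $\theta\cdot y\ne0$ for $\sigma$-almost every $\theta$. So (3) and Tonelli's theorem give
$$a_\eta(x)=\int_{\mathbb S}|\theta\cdot x|^{2-\eta}\,\sigma_\eta(d\theta),\qquad
\sigma_\eta(d\theta)=\frac{2\eta\int_{y\ne0}|\theta\cdot y|^{\eta-1}\pi(dy)}{(1-\eta)(2-\eta)}\,\sigma(d\theta).$$
Since $\sum_i|\theta_i|^{2-\eta}\ge1$ on $\mathbb S$, the mass of $\sigma_\eta$ is at most $\sum_ia_\eta(e_i)$. This stays bounded as $\eta\to0$. Let $\sigma_0$ be a subsequential weak limit. The integrands converge uniformly on $\mathbb S$, so
$$a(x)=\int_{\mathbb S}(\theta\cdot x)^2\,\sigma_0(d\theta).$$
By (9), $N^2$ is a quadratic form. ∎

### 3.3 General Case

**Proposition 10.** *If $\sup D(N)=1$, then $N$ is block-Euclidean.*

*Proof.* We use induction on $n$. By Lemma 7, $D(N)=(0,1)$ and (2) holds. Let $F$ be minimal. If $F=\mathbb R^n$, as is always the case for $n=1$, then Proposition 9 applies. Otherwise put $E=F^\perp$, and let $G$ be the span of the support of $\sigma|_{\mathbb S\setminus F}$. Since $N$ is a norm, $F+G=\mathbb R^n$.

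*Step 1: the limit $c\to1$.* Write a solution of (5) as $m_c\delta_0+(1-c)\nu_c$, where $\nu_c\ge0$ has no atom at the origin. Its total mass is $c^{-n}$, and $c^n\le m_c\le c^{-n}$ by Lemma 8. Thus both the mass of $\nu_c$ and the number $(1-m_c)/(1-c)$ stay bounded as $c\to1$. Moreover,
$$f*\nu_c=\frac{e^{-cN}-e^{-N}}{1-c}+\frac{1-m_c}{1-c}\,f.$$
Since $f$ vanishes at infinity, we may pass to a subsequential vague limit. We obtain a finite positive measure $\nu$ and a real number $\kappa$ with
$$(\kappa+N)f=f*\nu.\tag{10}$$

*Step 2: $\nu$ is concentrated on $F^\perp\cup G^\perp$.* Apply Lemma 8 with $\psi(s)=(\kappa+s)e^{-s}$, and subtract (7) from (10). Since $\psi(s)+\psi'(s)=e^{-s}$,
$$\int_{y\notin E}f(x-y)\,\nu(dy)=f(x)\qquad\text{for all }x\in E.$$
Evaluate this identity at the origin, and also apply $K$ at the origin in a direction $v\in E$. The results are
$$\int_{y\notin E}f(y)\,\nu(dy)=1,\qquad\int_{y\notin E}w_y(v)f(y)\,\nu(dy)=N(v).$$
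But $w_y(v)\le N(v)$. So for $\nu$-almost every $y\notin E$, equality holds for all $v$ in a fixed basis of $E$.

Fix such a $y$. By (4), $\sigma$-almost every $\theta$ that is not orthogonal to $y$ is orthogonal to $E$, and hence lies in $F$. Equivalently, $\sigma|_{\mathbb S\setminus F}$ is concentrated on $y^\perp$. Thus $y\in G^\perp$.

*Step 3: $F\cap G=\{0\}$.* The Fourier transform of $e^{-sN}$ is $s^{-n}\hat f(\xi/s)$. Differentiating at $s=1$ gives $\widehat{Nf}=n\hat f+\xi\cdot\nabla\hat f$. Hence (10) reads
$$(\kappa+n)\phi(\xi)+\xi\cdot\nabla\phi(\xi)=\hat\nu(\xi)\phi(\xi),$$
and in particular $\hat\nu(0)=\kappa+n$. If $\xi\in F\cap G$, Step 2 gives $\hat\nu(t\xi)=\hat\nu(0)$ for all $t$. Then $t\mapsto\phi(t\xi)$ is constant and equal to $1$. The Riemann–Lebesgue lemma forces $\xi=0$.

*Step 4: splitting.* We now have $\mathbb R^n=F^\perp\oplus G^\perp$, with both summands nonzero. Since $\sigma$ is concentrated on $F\cup G$, formula (2) gives
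$$N(x+x')=N(x)+N(x')\qquad(x\in F^\perp,\ x'\in G^\perp).$$
The two components of $X$ therefore have densities proportional to the restrictions of $f$. Projecting $X\overset d=cX+W$ onto each summand along the other shows that both restricted norms satisfy the hypothesis. By induction they are block-Euclidean, and so is $N$. ∎

### 3.4 The Lossless Stochastic Process

*Proof of Theorem 1.* If $N$ is not block-Euclidean, Proposition 10 shows that $D(N)$ misses some interval $(1/\rho,1)$. Proposition 6 gives part A.2, which also rules out the process in part B.

For existence we use the process of [2]. On a Euclidean block of dimension $d$, take a Poisson point process on $(0,\infty)$ with intensity $(d+1)\,d\tau/\tau$. Give each point an independent mark $J_\tau$ with characteristic function $(1+|\xi|^2)^{-1}$. Such a mark is a standard Gaussian vector multiplied by $\sqrt{2\mathcal E}$, where $\mathcal E$ is an independent standard exponential variable. Put
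$$V_\epsilon=\sum_{\tau>\epsilon}J_\tau/\tau.$$
The series converges absolutely, since $\mathbb E\sum_{\tau>\epsilon}|J_\tau|/\tau<\infty$. By the exponential formula for Poisson sums,
$$\ln\mathbb Ee^{i\xi\cdot V_\epsilon}=-(d+1)\int_\epsilon^\infty\frac{|\xi|^2\,d\tau}{\tau(\tau^2+|\xi|^2)}=-\frac{d+1}2\ln\Big(1+\frac{|\xi|^2}{\epsilon^2}\Big).$$
Thus $V_\epsilon$ has density proportional to $e^{-\epsilon|x|}$.

Run these processes independently on the blocks. Then $V_\epsilon\overset d=X/\epsilon$, and jumps occur with intensity $(n+k)\,d\tau/\tau$. The increments $\{V_s-V_\epsilon\}_{s\le\epsilon}$ are independent of $\{V_t\}_{t\ge\epsilon}$. Hence the process is Markov, and the path $\{u+V_s\}_{s\le\epsilon}$ is a post-processing of $u+V_\epsilon$. This proves existence in part B. Sampling at finitely many levels gives part A.1.

For uniqueness, let $(V_1,\dots,V_j)$ be the noise of any lossless additive release. By Proposition 6, the characteristic function of $(V_i)_{i<j}$ equals that of $(V_i-V_j)_{i<j}$ multiplied by $\phi(\sum_{i<j}\xi_i/\epsilon_j)$. This factor never vanishes. So the law of $(V_i)_{i<j}$ determines the law of the differences, and by independence it determines the law of $(V_i)_{i\le j}$. Induction on $j$ finishes the proof. ∎

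**Remark.** The loss persists under ordinary differential privacy at small budgets. For a lossy pair, there is $\delta>0$ such that the same $(1+\delta)$ lower bound holds whenever $\alpha<\delta$ and the prefixes are only $\alpha\epsilon_j$-differentially private for the adjacency $N(u-u')\le\alpha$. Otherwise Lemma 5, with slacks tending to zero, would produce a lossless release.

### 3.5 Single Round of Relaxation

We now assume only that $D(N)$ contains one number $c$. By (6), a zero of $\phi$ produces arbitrarily large zeros on the same ray.

**Proposition 11.** *If $N$ is polyhedral and $c\in D(N)$, then $N$ is the $\ell_1$-norm in suitable coordinates.*

*Proof. Step 1: reduction to the plane.* Triangulate the facets of the unit ball. The cone over a simplex with vertices $v_1,\dots,v_n$ contributes
$$|\det(v_1,\dots,v_n)|\prod_j(1-i\xi\cdot v_j)^{-1}$$
to $\hat f(\xi)$. So $\phi$ is rational and has finitely many zeros on each ray. It therefore has none, and Lemma 7 gives (2).

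By (3), if $\theta$ lies in the support of $\sigma$, then $N$ is not locally linear at any point of $\theta^\perp$. Only finitely many hyperplanes have this property. Hence
$$N(x)=\sum_{j=1}^k|\theta_j\cdot x|$$
for pairwise non-parallel vectors $\theta_j$ that span $\mathbb R^n$. We must rule out $k>n$.

Suppose that $k>n\ge3$. Relabel so that $\theta_1,\dots,\theta_n$ is a basis in which the first two coefficients of $\theta_{n+1}$ are nonzero. On $E=\theta_n^\perp$, the $n$ functionals $\theta_1,\dots,\theta_{n-1},\theta_{n+1}$ remain nonzero and pairwise non-parallel. Also $c\in D(N|_E)$ by Lemma 8. This is a counterexample of smaller dimension. It thus suffices to treat $n=2$ and $k\ge3$.

*Step 2: a formula for $\phi$.* The unit ball is a polygon with vertices $\pm v_j$, where $v_j\perp\theta_j$. For almost every $\xi$, the numbers $t_j=|\xi\cdot v_j|$ can be labelled so that $0<t_1<\dots<t_k$.

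Write $X\overset d=YU$, where $U$ is uniform on the polygon and $Y$ is an independent Gamma variable of shape $3$ and rate $1$. The density of $\xi\cdot U$ is proportional to the chord length of the polygon. It is even, continuous and piecewise linear, is concave on $[-t_k,t_k]$, and has corners exactly at the points $\pm t_j$. It can therefore be written as
$$\sum_jb_j\frac{(t_j-|s|)_+}{t_j^2},\qquad b_1,\dots,b_{k-1}<0,\qquad\sum_jb_j=1,\qquad\sum_j\frac{b_j}{t_j^2}=0.$$
The last equation says that the density is flat near zero. Multiplication by $Y$ turns the triangular density $(t-|s|)_+/t^2$ into the Laplace density $e^{-|s|/t}/(2t)$. Consequently,
$$\phi(r\xi)=\sum_{j=1}^k\frac{b_j}{1+r^2t_j^2}=\frac{\prod_{i=1}^{k-2}(1+r^2s_i^2)}{\prod_{j=1}^k(1+r^2t_j^2)},\qquad t_i<s_i<t_{i+1}.\tag{11}$$
For the second equality, view the sum as a function of $z=r^2$. Its numerator has constant term $1$ and degree at most $k-2$. For each $i\le k-2$, it has a root between the poles $-t_i^{-2}$ and $-t_{i+1}^{-2}$, whose residues have the same sign.

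Put
$$h_j(\xi)=\frac{c^{-2}-1}{1+(\xi\cdot v_j)^2},\qquad g_i(\xi)=\frac{1-c^2}{1+c^2s_i^2}\in(0,1),\qquad M=\max_j|v_j|.$$
Since $k\ge3$ and $s_1\le M|\xi|$, equation (11) gives
$$c^{-4}\frac{\phi(\xi)}{\phi(c\xi)}=\prod_j(1+h_j)\prod_i(1-g_i)\le\prod_j(1+h_j)-\frac{1-c^2}{1+M^2|\xi|^2}.\tag{12}$$

*Step 3: a negative mass.* In dimension one, the remainder $W'$ has characteristic function
$$\frac{1+c^2s^2}{1+s^2}=c^2+\frac{1-c^2}{1+s^2}.$$
By Lemma 8 and the correspondence following (5), the restriction of $\operatorname{Law}(W)$ to the line $\mathbb Rv_j$ is $c^2\operatorname{Law}(W'v_j)$. This measure has Fourier transform $c^4(1+h_j)$ and mass $c^4$ at the origin. Removing all $k$ lines from $\operatorname{Law}(W)$ shows that
$$R(\xi)=c^{-4}\frac{\phi(\xi)}{\phi(c\xi)}-1-\sum_jh_j(\xi)$$
is the Fourier transform of a finite positive measure. Hence $\int R(\xi)e^{-\eta|\xi|^2}d\xi\ge0$ for every $\eta>0$.

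On the other hand, (12) gives, almost everywhere,
$$R(\xi)\le\sum_{|J|\ge2}\ \prod_{j\in J}h_j(\xi)-\frac{1-c^2}{1+M^2|\xi|^2},$$
where $J$ ranges over subsets of $\{1,\dots,k\}$. Each product is integrable on $\mathbb R^2$, since any two of the $v_j$ are linearly independent. The last fraction has infinite integral. So $\int R(\xi)e^{-\eta|\xi|^2}d\xi\to-\infty$ as $\eta\to0$, a contradiction. ∎

The next proof finds a zero of $\phi$ from a vanishing second moment, in the spirit of Koldobsky's second derivative test [16].

**Proposition 12.** *If $N$ is the $\ell_p$-norm with $2<p<\infty$ and $n\ge3$, then $D(N)=\emptyset$.*

*Proof.* The radius $N(X)$ is Gamma of shape $n$ and is independent of the direction $X/N(X)$. The direction has the same law as under the product density proportional to $e^{-N^p}$. Therefore $|X_1|^p/N(X)^p$ is $\operatorname{Beta}(1/p,(n-1)/p)$, where $X_1$ is the first coordinate. For $0<\operatorname{Re}s<1$ we obtain
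$$\mathcal M(s):=\int_0^\infty r^{s-1}\phi(re_1)\,dr=\Gamma(s)\cos\frac{\pi s}2\;\mathbb E|X_1|^{-s}
=C\,\Gamma(s)\cos\frac{\pi s}2\;\Gamma\Big(\frac{1-s}p\Big)\frac{\Gamma(n-s)}{\Gamma((n-s)/p)},$$
with $C>0$. The integral converges absolutely, because $X_1$ has a bounded unimodal density and so $\phi(re_1)=O(1/r)$. The exchange with the expectation is justified by the bound $\sup_T|\int_0^Tr^{s-1}\cos(rx)\,dr|\le C_s|x|^{-\operatorname{Re}s}$.

The right side continues meromorphically to $\operatorname{Re}s>0$. Its poles are real, and by Stirling's formula it decays exponentially in vertical strips. The singularities of $\Gamma((1-s)/p)$ at $1$ and of $\Gamma(n-s)$ at $n$ are cancelled by the cosine and the denominator, respectively. So there is no pole below $\min(1+p,n+1)>3$, and the cosine gives $\mathcal M(3)=0$.

There is a pole at $n+j$ whenever $j\ge1$ is an integer, $n+j$ is even and $j/p\notin\mathbb Z$. Such a $j$ exists because $0<2/p<1$. Let $s_0>3$ be the first pole. Mellin inversion, with the contour moved just past $s_0$, gives
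$$\phi(re_1)=r^{-s_0}\big(P(\ln r)+o(1)\big)\qquad(r\to\infty)$$
for a nonzero polynomial $P$. Thus $\phi(re_1)\ne0$ for large $r$. The integral defining $\mathcal M$ also converges for $0<\operatorname{Re}s<s_0$, so $\int_0^\infty r^2\phi(re_1)\,dr=0$. Hence $\phi$ has a zero on this ray. By (6), $D(N)$ is empty. ∎

*Proof of Theorem 2.* By Proposition 6, it suffices to show that $D(N)=\emptyset$. Proposition 11 covers polyhedral norms, including $\ell_\infty$. Proposition 9 covers differentiable norms that embed in $L_1$. By (F3), these include $\ell_p$ for $1<p<2$, and for $2<p<\infty$ when $n=2$. Proposition 12 covers the remaining $\ell_p$-norms. ∎

### 3.6 A Private Process for Every Norm

*Proof of Theorem 3.* Draw $T$ uniformly from $[0,1)$ and put $b_i=5^{i+T}$ for $i\in\mathbb Z$. Given $T$, draw independent noises $Z_i\overset d=X/(2b_i)$ and $Z_i'\overset d=X/(4b_i)$. Define
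$$V_\epsilon=\begin{cases}Z_i+Z_i',&3b_i\le\epsilon<5b_i,\\ Z_i',&5b_i\le\epsilon<15b_i=3b_{i+1}.\end{cases}$$

*Privacy.* Condition on $T$, which is independent of the data. The first response of round $i$ is a post-processing of $u+Z_i$, so it is $2b_i$-private. The two responses of that round together are a post-processing of $u+Z_i'$, so they are $4b_i$-private. The rounds are independent, and all earlier rounds cost $\sum_{l<i}4b_l=b_i$. The total is therefore $3b_i$ on the first interval and $5b_i$ on the second. In both cases it is at most $\epsilon$.

*Accuracy.* Given $T$, the expected error is at most $3n/(4b_i)$ on the first interval and equals $n/(4b_i)$ on the second. Fix $\epsilon$, and let $i$ be the round that contains it. The ratio $s=\epsilon/b_i$ has density $1/(s\ln5)$ on $[3,15)$. Hence
$$\frac\epsilon n\,\mathbb E\,N(V_\epsilon)\le\frac1{\ln5}\Big(\int_3^5\frac34\,ds+\int_5^{15}\frac14\,ds\Big)=\frac4{\ln5}.\qquad∎$$

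## 4 Applications

### 4.1 Linear Queries

Let a database $z\in\mathbb R^d$ be protected in the $\ell_1$-norm, and let $A$ be an $n\times d$ query matrix of rank $n$. A mechanism that reads only $u=Az$ is $\epsilon$-private exactly when it is $\epsilon$-private for the norm
$$N(u)=\min\{\|z\|_1:Az=u\}.$$
The unit ball of $N$ is the symmetric convex hull of the columns of $A$.

With error measured in $N$, Theorems 1 and 2 give a complete test for such mechanisms. If some $n$ columns contain all the others in their symmetric convex hull, gradual release is lossless at all levels. Otherwise every pair of levels is lossy. In either case, Theorem 3 keeps the expected error within a factor $2.49$ of optimal.

### 4.2 Histograms with a Public Total

Consider real-valued histograms with $d\ge3$ bins and a known total, under $\ell_1$ adjacency. After a translation, the data lie in the hyperplane $\sum_ix_i=0$. Its unit ball has $d(d-1)$ vertices, whereas an $\ell_1$-ball of that dimension has $2(d-1)$. Every pair of levels is therefore lossy.

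For $d=3$, this also holds for the Euclidean mean-squared error used in [1]. We only need to check that $|x|^2$ is matched. The unit ball is a regular hexagon. On the cone $x=a_1v+a_2v'$ between two adjacent vertices,
$$N(x)=a_1+a_2,\qquad|x|^2=\tfrac12(a_1^2+a_1a_2+a_2^2).$$
An $\epsilon$-private density has the form $he^{-\epsilon N}$, where $h$ is continuous and nondecreasing in each $a_i$. Harris's inequality says that nondecreasing functions of independent variables are nonnegatively correlated. Apply it to $h$ and each monomial, with $a_1,a_2$ independent exponentials of rate $\epsilon$. The conditional mean of $|x|^2$ on each cone is then at least $5/(2\epsilon^2)$.

Equality requires $h$ to be uncorrelated with both $a_1^2$ and $a_2^2$, which forces the monotone function $h$ to be constant. By continuity, the six constants agree. So the loss is matched, and Theorem 2 applies. The conclusion of [1] thus fails, with the same adjacency, query and error criterion, once the total of three counts is public.

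## 5 Open Problems

We expect Theorem 2 to hold for every norm, so that a single lossless pair of levels already forces a block-Euclidean norm. For general norms, our proof needs ratios tending to one.

Our lower bounds come from compactness and do not give the size of the loss. The best constant in Theorem 3 lies in $(1,4/\ln5]$, and we do not know its value. Finally, the classification concerns matched losses. For other losses the optimal one-time noise may differ, and the corresponding classification is open.
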